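# A Short Proof of the Corrected Optimal Strategy for the Generalized Kelly Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gambler makes $n$ independent even-money bets, cannot borrow, and has utility $\log(b+x)$ for a terminal fortune $x$, where $b>0$. The main theorem of Cetinkaya and Parlar (1997) tabulates his optimal wager and maximal expected utility. We show that the table is incorrect on an interval of initial fortunes whenever $n\ge2$ and the win probability satisfies $\frac12<p<1$. We prove a corrected theorem for all horizons, positive fortunes, and win probabilities. It gives explicit formulas, shows that the optimal wager is unique, and confirms the table outside that interval. The solution agrees with one that Viswanathan (2016) derived from the Karush–Kuhn–Tucker conditions of a program in $2^n$ variables. Our proof is an induction on one algebraic identity.

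**Keywords:** Kelly criterion; dynamic programming; nonmyopic policy

## 1. INTRODUCTION AND REVIEW OF EARLIER WORK

Kelly [6] studied repeated even-money bets that are won with probability $p$ and lost with probability $q=1-p$. He found that, for $p>q$, capital grows fastest when the fraction $p-q$ is staked each time. Bellman and Kalaba [2] obtained the same rule by dynamic programming with terminal utility $\log x$. The rule is *myopic*: the best wager for a single play is also best when many plays remain.

Cetinkaya and Parlar [4] changed the terminal utility to $\log(b+x)$, with $b>0$. The maximal expected utility with fortune $x\ge0$ and $n$ plays left is then defined by

$$V_n(x)=\max_{0\le\alpha\le1}\{pV_{n-1}(x+\alpha x)+qV_{n-1}(x-\alpha x)\},\qquad V_0(x)=\log(b+x).\tag{1}$$

By induction each $V_n$ is continuous, so the maxima are attained. We write $\alpha_n^*$ for an optimal fraction.

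Their main result [4, Theorem 2] prescribes no bet for $p\le\frac12$ and the entire fortune for $p=1$. For $\frac12<p<1$, put

$$\theta=\frac{b(p-q)}{2q},\qquad C=p\log 2p+q\log 2q.$$

Their condition $p\le(b+2^{k+1}x)/[2(b+2^kx)]$ is equivalent to $2^kx\ge\theta$. Thus, if $k$ is the least nonnegative integer with $2^kx\ge\theta$, they assert that

$$\alpha_n^*=(p-q)\Big(1+\frac{b}{2^kx}\Big),\quad V_n(x)=p^k[\log(b+2^kx)+(n-k)C]+(1-p^k)\log b\qquad(k<n),\tag{2}$$

$$\alpha_n^*=1,\quad V_n(x)=p^n\log(b+2^nx)+(1-p^n)\log b\qquad(k\ge n).\tag{3}$$

**Assertion (2) is false in general, so the theorem cannot be proved as printed.** We give a counterexample, prove the corrected theorem over the same range of parameters, and recover the conclusion of [4] that the optimal policy is nonmyopic.

The closest earlier work is by Viswanathan [8], who solved the problem for $p>\frac12$ without discussing [4]. He takes the $2^n$ terminal fortunes as variables, invokes the Karush–Kuhn–Tucker theorem with $2^n+1$ multipliers, and resolves complementary slackness by cases. This is the water-filling calculation of convex optimization (Boyd and Vandenberghe [3, Example 5.2]). He then locates the last multiplier by a search, merges equivalent nodes of the game tree, and recovers the wagers from the terminal fortunes. The form of the terminal fortunes $z_j$ in Section 3, and their grouping into binomial sums, are due to him.

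Two other ideas that we use are known. Subtracting a linear price of wealth from utility is the basis of the duality method of Pliska [7] and Cox and Huang [5]. Recursion (5) below is a case of the linear equation between inverse marginal utilities that Angoshtari, Zariphopoulou, and Zhou [1] derive for smooth utilities in the binomial model.

The simplification here comes from subtracting the price inside (1), where it separates the winning outcome from the losing one. No reduction to a static program and no theorem on constrained optimization is needed. Nor do we need concavity or differentiability of $V_n$ for $n\ge1$. The whole proof consists of Lemma 1 and the binomial expansions in Section 3.

## 2. A LEMMA AND THE ONE- AND TWO-STAGE PROBLEMS

Throughout this section $\frac12<p<1$. We prove the lemma first and then look at one and two plays. Sections 2.1 and 2.2 are not needed for the main theorem.

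Describe a wager by the fortunes $u$ and $v$ that follow a win and a loss. Call $(u,v)$ a *move* if $u\ge v\ge0$. The move starts from the fortune $(u+v)/2$ and stakes $(u-v)/2$, so (1) reads

$$V_n(x)=\max\{pV_{n-1}(u)+qV_{n-1}(v):\ u\ge v\ge0,\ u+v=2x\}.\tag{4}$$

For $y>0$ define

$$g_0(y)=\max(y-b,0),\qquad g_n(y)=\tfrac12\,[g_{n-1}(2py)+g_{n-1}(2qy)].\tag{5}$$

Each $g_n$ is nonnegative and nondecreasing.

**LEMMA 1:** For $n\ge0$ and $y>0$, the function $V_n(x)-x/y$ on $x\ge0$ has the unique maximizer $x=g_n(y)$. For $n\ge1$, the unique optimal move from this fortune is

$$u=g_{n-1}(2py),\qquad v=g_{n-1}(2qy).\tag{6}$$

**PROOF:** For $n=0$, the derivative $1/(b+x)-1/y$ has the sign of $y-b-x$, which gives the claim. For $n\ge1$, we have the identity

$$pV_{n-1}(u)+qV_{n-1}(v)-\frac{u+v}{2y}=p\Big[V_{n-1}(u)-\frac{u}{2py}\Big]+q\Big[V_{n-1}(v)-\frac{v}{2qy}\Big].\tag{7}$$

By induction, the pair (6) is the unique maximizer of the right side over $u,v\ge0$. It is a move because $p>q$, and it starts from $g_n(y)$ by (5). By (4), the maximum of the left side over the moves from a given $x$ is $V_n(x)-x/y$. Both claims follow. ■

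### 2.1. One-Stage Problem

If $0<x\le\theta$, take $y=(b+2x)/(2p)$. Then $2qy\le b$, and (6) is the move $(2x,0)$. If $x\ge\theta$, take $y=b+x$. Then $2qy\ge b$, and (6) is the move $(2py-b,\,2qy-b)$. Both moves start from $x$, so

$$\alpha_1^*=\min\{1,\ (p-q)(1+b/x)\},\tag{8}$$

in agreement with [4, Theorem 1].

### 2.2. Two-Stage Problem and a Counterexample

Let $n=2$, $b=x=1$, and $p=\frac34$. Then $\theta=1$ and $k=0$. According to (2), the gambler should stake everything and will obtain $\log2+2C\approx0.9548$.

If he does so, a loss leaves him with utility $\log1=0$. A win leaves him with fortune $2$, of which he best stakes $\frac32$ by (8). His expected utility is only

$$\tfrac9{16}\log\tfrac92+\tfrac3{16}\log\tfrac32\approx0.9221.$$

Suppose instead that he stakes $\frac45$, followed by $\frac75$ after a win and $\frac15$ after a loss. He ends with $\frac{16}5$, $\frac25$, or $0$ after zero, one, or two losses. His expected utility is

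$$\tfrac9{16}\log\tfrac{21}5+\tfrac6{16}\log\tfrac75\approx0.9334.$$

Hence the wager in (2) is not optimal. The second strategy is that of Lemma 1 with $y=\frac{28}{15}$, so it is optimal, and the value in (2) is wrong as well.

The error enters at Eq. (21) of [4]. There the branch of the piecewise formula for $V_1$ is selected according to $x$, although $V_1$ is evaluated at $x\pm\alpha x$. These two fortunes may belong to different branches. The same step recurs in the induction for general $n$.

## 3. OPTIMAL POLICY FOR THE *n*-STAGE PROBLEM

Fix $n\ge1$. For $\frac12<p<1$, put $\pi_j=p^{n-j}q^j$, so that $\pi_0>\dots>\pi_n>0$. Define the thresholds

$$t_m=\frac b{2^n}\sum_{j=0}^{m}\binom nj\Big[\Big(\frac pq\Big)^{m-j}-1\Big]\quad(0\le m\le n),\qquad t_{n+1}=\infty.$$

They increase strictly, and $t_0=0$, $t_1=\theta/2^{n-1}$, $t_n=b[(2q)^{-n}-1]$.

**THEOREM 1:** Let $n\ge1$, $b>0$, and $x>0$. The optimal fraction in (1) is unique, and the solution is as follows.

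1. If $p\le\frac12$, then $\alpha_n^*=0$ and $V_n(x)=\log(b+x)$.
2. If $p=1$, then $\alpha_n^*=1$ and $V_n(x)=\log(b+2^nx)$.
3. If $\frac12<p<1$, choose $m\in\{0,\dots,n\}$ with $t_m\le x\le t_{m+1}$ and set

$$\lambda=\frac{2^nx+b\sum_{j=0}^m\binom nj}{\sum_{j=0}^m\binom nj\pi_j}.\tag{9}$$

Then

$$\alpha_n^*=\frac1{2^nx}\sum_{j=0}^m\binom nj\Big(1-\frac{2j}n\Big)(\lambda\pi_j-b),\tag{10}$$

$$V_n(x)=\log b+\sum_{j=0}^m\binom nj\pi_j\log\frac{\lambda\pi_j}b.\tag{11}$$

**PROOF:**

*Case 1* $[p\le\frac12]$. Assume inductively that $V_{n-1}=V_0$. Since $\log(1+t)<t$ for $t>-1$, $t\ne0$, any stake $s>0$ yields

$$p\log(b+x+s)+q\log(b+x-s)<\log(b+x)+\frac{(p-q)s}{b+x}\le\log(b+x).$$

The stake $0$ yields $\log(b+x)$. It is therefore the only optimal stake, and $V_n=V_0$.

*Case 2* $[p=1]$. Inductively, $V_{n-1}(x)=\log(b+2^{n-1}x)$ is strictly increasing. Hence only $\alpha=1$ is optimal, and $V_n(x)=V_{n-1}(2x)$.

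*Case 3* $[\frac12<p<1]$. For any $\lambda>0$, put $y=2^{-n}\lambda$ and $z_j=\max(\lambda\pi_j-b,0)$. Iterating (5) gives

$$g_n(y)=2^{-n}\sum_{j=0}^n\binom nj z_j.\tag{12}$$

Let $\lambda$ run from $b/\pi_m$ to $b/\pi_{m+1}$, or to $\infty$ if $m=n$. On this range $z_j=\lambda\pi_j-b$ for $j\le m$ and $z_j=0$ for $j>m$. So (12) is affine in $\lambda$ and rises from $t_m$ to $t_{m+1}$. It equals $x$ at the value (9), which we now fix.

By Lemma 1, the unique optimal move from $x=g_n(y)$ is (6). Expanding $u$ and $v$ as in (12), we find the stake

$$\frac{u-v}2=2^{-n}\sum_{j=0}^n\Big[\binom{n-1}j-\binom{n-1}{j-1}\Big]z_j.$$

The bracket equals $\binom nj(1-2j/n)$, which proves (10). Optimality of (6) also gives

$$V_n(g_n(y))=pV_{n-1}(g_{n-1}(2py))+qV_{n-1}(g_{n-1}(2qy)).$$

This relation holds for every horizon and every $y>0$. Iterating it yields $V_n(x)=\sum_{j=0}^n\binom nj\pi_j\log(b+z_j)$, which is (11) because $\sum_{j=0}^n\binom nj\pi_j=1$. ■

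With the theorem proved, we can compare it with the published table and with myopic play.

**COROLLARY 1:** Let $n\ge2$ and $\frac12<p<1$. For small and large fortunes the solution is

| | $0<x\le t_1$ | $x\ge t_n$ |
|---|---|---|
| $\alpha_n^*$ | $1$ | $(p-q)(1+b/x)$ |
| $V_n(x)$ | $p^n\log(b+2^nx)+(1-p^n)\log b$ | $\log(b+x)+nC$ |

On these ranges the assertions (2)–(3) are correct and $\alpha_n^*=\alpha_1^*$. For $t_1<x<t_n$ we have $\alpha_n^*<\alpha_1^*$, and the wager in (2) is optimal for at most $n-2$ values of $x$.

**PROOF:** For $m=0$, (9) gives $\lambda\pi_0=b+2^nx$, and the first column follows. For $m=n$, it gives $\lambda=2^n(b+x)$. The second column then follows from $\sum_j\binom nj\pi_j\,j=nq$ and $\sum_j\binom nj(1-2j/n)=0$. Since $t_1<\theta<t_n$, both wagers agree with (8).

The range $x<t_1$ is exactly that of (3), while $x\ge t_n$ gives $k=0$ in (2). At $x=t_1$ we have $k=n-1$, and both (2) and the first column give the fraction $1$ and the value $\log b+p^n\log(p/q)$.

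It remains to treat $t_1<x<t_n$. Define $\beta$ on $[t_1,t_n]$ by writing the optimal stake as $(p-q)[x+b\beta(x)]$. The two columns give $\beta(t_1)=2^{1-n}$ and $\beta(t_n)=1$. By (9) and (10), the stake is affine on $[t_m,t_{m+1}]$ with slope

$$\sum_{j=0}^m\binom nj\pi_j\Big(1-\frac{2j}n\Big)\Big/\sum_{j=0}^m\binom nj\pi_j.$$

This weighted average equals $p-q$ when $m=n$. It is strictly larger when $m<n$, since the smallest values of $1-2j/n$ are then omitted. Thus $\beta$ is strictly increasing, and $2^{1-n}<\beta(x)<1$ for $t_1<x<t_n$.

The wager in (2) requires $\beta(x)=2^{-k}$. This is possible only for $1\le k\le n-2$, and at no more than one $x$ for each $k$.

Finally, $\beta(x)<1$ gives $\alpha_n^*<(p-q)(1+b/x)$. Also $x>t_1$ gives $z_1>0$, hence $v>0$ in (6) and $\alpha_n^*<1$. By (8), $\alpha_n^*<\alpha_1^*$. ■

## 4. CONCLUDING COMMENTS

For $\frac12<p<1$, Lemma 1 gives a simple description of optimal play. The gambler tracks an imaginary Kelly bettor whose fortune $y$ is multiplied by $2p$ after a win and by $2q$ after a loss. With $n$ plays left, he keeps his own fortune equal to $g_n(y)$. If $t_m<x\le t_{m+1}$, he finishes with money exactly when he loses at most $m$ times. The regions of the policy are therefore indexed by the number of losses he can survive.

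The qualitative findings of Cetinkaya and Parlar remain valid in this range of $p$: the optimal fraction depends on both the fortune and the horizon, and for fixed $n$ it tends to $p-q$ as $x\to\infty$. The interval $t_1<x<t_n$ on which their formulas need correction is also the interval on which the myopic wager is too large.
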